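\documentclass[10pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\K{\mathbb{K}}
\def\E{\mathbb{E}}
\def\vol{\mathrm{Vol}}
\def\Aut{\mathrm{Aut}}
\def\one{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}
\title[Distances between random points determine a convex body]{Distances between boundedly many random points determine a convex body in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for every $n$ there is a number $m(n)$ such that each convex body in $\R^n$ is determined, up to isometry and among all convex bodies in $\R^n$, by the joint distribution of the Euclidean distances between $m(n)$ independent uniform points. No smoothness or genericity is assumed. For $n\geq2$, we show that $n$ points do not suffice. We also prove that every finite subset of $\R^n$ is determined by the congruence classes, counted with multiplicity, of its subsets with at most $k(n)$ points. This extends a planar theorem of Pebody, Radcliffe and Scott to all dimensions. The reconstruction theorems rest on a polynomial bound for the approximate symmetries of finite sets of unitary matrices, which we derive from Breuillard's height gap theorem.
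\end{abstract}
\maketitle

\section{Introduction, notation and results.}

The distance between two independent uniform points of a convex body is a classical object of geometric probability. Hammersley \cite{H} and Lord \cite{L} studied it for the Euclidean ball, where it is asymptotically Gaussian as the dimension grows. Alonso-Guti\'errez, Mart\'in Go\~ni and Prochno \cite{AMP} recently treated all $l_p^n$-balls. In their results the fluctuations are Gaussian for every $p$, while the speed and the rate function of the large deviations depend on $p$. Random distances therefore retain information on the body, and it is natural to ask how much.

For two points, this is Blaschke's question of whether a convex body is determined by its chord length distribution. Mallows and Clark \cite{MC} found two polygons for which the answer is negative. There are positive results for special or generic objects, such as balls \cite{O1}, generic polygons \cite{Wa,O2} and generic finite configurations \cite{BK}; see also \cite{MN}.

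At the other extreme, Gromov's reconstruction theorem \cite[Chapter $3\frac12$]{G} implies that every convex body is determined by the joint distribution of the distances within an infinite sequence of random points. It gives no finite number of points that suffices. We show that such a number exists and depends only on the dimension.

A convex body is a compact convex set with non-empty interior. Given a convex body $K\subset\R^n$ and independent random vectors $X_1,\ldots,X_m$ uniformly distributed in $K$, we write
\[
D_m(K):=\bigl(\Vert X_i-X_j\Vert_2\bigr)_{1\leq i<j\leq m}.
\]
Two sets are congruent if an isometry of $\R^n$ maps one onto the other.

\subsection{Reconstruction theorems}

Our main result is the following.

\begin{theorem}\label{ThmBodies}
For every $n\in\N$ there exists $m=m(n)\in\N$ such that any two convex bodies $K,L\subset\R^n$ with $D_m(K)\overset d=D_m(L)$ are congruent.
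\end{theorem}

The number of points has to grow with the dimension.

\begin{theorem}\label{ThmLower}
For every $n\geq2$ there are non-congruent convex bodies $K,L\subset\R^n$ with $D_n(K)\overset d=D_n(L)$.
\end{theorem}

We do not compute the very large value of $m(n)$ given by our proof, and we do not know the order of the optimal one.

By cutting small caps off a ball, one can encode any finite subset of the sphere in a convex body. This leads to a combinatorial problem. Two finite sets $X,X'\subset\R^n$ have the same \emph{$k$-deck} if they contain equally many congruent copies of each set with at most $k$ points. Alon, Caro, Krasikov and Roditty \cite{ACKR} obtained reconstruction results with $k$ logarithmic in $|X|$. Pebody, Radcliffe and Scott \cite{PRS} proved that, for rigid motions of the plane, $k=18$ suffices for every finite set. We are not aware of an earlier bound independent of $X$ in any dimension $n\geq3$.

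\begin{theorem}\label{ThmFinite}
For every $n\in\N$ there exists $k=k(n)\in\N$ such that any two finite subsets of $\R^n$ with the same $k$-deck are congruent.
\end{theorem}

\subsection{Approximate symmetries}

For $n\geq3$ rotations do not commute, and the Fourier analysis used in the plane is no longer available. We will recover it by finding a configuration of bounded size whose copies differ by elements of an almost abelian group. This requires control of the rotations that map a part of a finite set back into the set.

\begin{theorem}\label{ThmSym}
For every $d\in\N$ there exists $C_0=C_0(d)$ with the following property. Let $S\subset U(d)$ be finite and non-empty, let $0<\alpha\leq1/2$, and let $\nu$ be a finitely supported probability measure on $U(d)$ such that
\[
\sum_g\nu(g)\,|gS\cap S|\geq\alpha|S|.
\]
Then some coset of an abelian subgroup has $\nu$-measure at least $\alpha^{C_0}$.
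\end{theorem}

Questions of this kind go back to Elekes \cite{E} and are related to the structure of approximate groups \cite{BGT}. The regime where $\alpha$ is close to $1$ is that of the uniform spectral gaps of Breuillard \cite{B2} and of Becker and Breuillard \cite{BB}, from whose work we take the use of heights. For our purposes the bound has to be both polynomial in $\alpha$ and independent of $|S|$.

\medskip

Section~\ref{SecPrelim} fixes notation and states the results that we quote. In Section~\ref{SecPrevious} we revisit the abelian case and prove Theorem~\ref{ThmLower}. Theorem~\ref{ThmSym} is proved in Section~\ref{SecSym} and applied in Section~\ref{SecPatterns}. Theorems~\ref{ThmBodies} and~\ref{ThmFinite} are proved in Section~\ref{SecRec}.

\section{Notation and preliminaries}\label{SecPrelim}

\subsection{General notation}

We write $E(n)$ for the isometry group of $\R^n$, $H^\circ$ for the identity component of a Lie group $H$, and $M_d$ for the $d\times d$ matrices. A quantity is called \emph{bounded} if it is bounded by a function of the dimension ($n$ or $d$) alone. The positive constants $c,C$ depend only on the dimension and may change from line to line.

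Given a finite non-empty subset $S$ of a group $G$, we put
\[
\mu(X):=\frac{|X|}{|S|}\quad(X\subset G),\qquad\varphi(g):=\mu(S\cap g^{-1}S).
\]
A \emph{pattern} is a non-empty set $P\subset S$, and its set of \emph{repeats} is
\[
R(P):=\{g\in G:gP\subset S\}.
\]
This set is finite and contains the identity. If $Q\subset R(P)$, then $P\cup QP$ is a pattern and
\begin{equation}\label{EqRefine}
R(P\cup QP)=\{g\in R(P):gQ\subset R(P)\}.
\end{equation}

\subsection{Heights}

Let $\K$ be a number field. For each place $v$, let $|\cdot|_v$ extend a standard absolute value of $\Q$, and put $n_v:=[\K_v:\Q_v]/[\K:\Q]$. The archimedean weights add up to $1$, and the product formula reads $\sum_vn_v\log|x|_v=0$ for $x\neq0$.

We consider norms on $\K_v^d$ that come from an inner product if $v$ is archimedean, and that are ultrametric otherwise. Any two of them have a common orthogonal basis. Let $t_1,\ldots,t_d$ be the logarithms of their ratios on this basis, and let $\bar t$ be the mean of the $t_i$. Then $d_v:=(\sum_i(t_i-\bar t)^2)^{1/2}$ is a $GL_d(\K_v)$-invariant CAT(0) metric on the space of these norms modulo scaling (see \cite[Chapter II.10]{BH} and \cite{Pa}). In particular, any two points $z,z'$ have a midpoint $w$, and
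\begin{equation}\label{EqCAT}
d_v(w,y)^2\leq\tfrac12d_v(z,y)^2+\tfrac12d_v(z',y)^2-\tfrac14d_v(z,z')^2\qquad\text{for all }y.
\end{equation}

A \emph{frame} is a family $o=(o_v)_v$ of such norms, all but finitely many being the maximum norm. For $g\in GL_d(\K)$ we define, using operator norms,
\[
\lambda_v(g):=\log\Vert g\Vert_{o_v}-\tfrac1d\log|\det g|_v,\qquad
h_o(g):=\sum_vn_v\lambda_v(g)=\sum_vn_v\log\Vert g\Vert_{o_v}.
\]
These quantities do not change when $g$ is multiplied by a scalar. They are subadditive, and a common orthogonal basis of $o_v$ and $o_v\circ g$ shows that
\begin{equation}\label{EqLambda}
c\,d_v(o_v,go_v)\leq\lambda_v(g)\leq d_v(o_v,go_v),\qquad\lambda_v(g^{-1})\leq(d-1)\lambda_v(g).
\end{equation}
We write $C_v$ for a bounded constant, at least $1$, which equals $1$ at the finite places. Conjugation has determinant $1$ on $M_d$, so computing in an orthogonal basis of $o_v$ gives
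\begin{equation}\label{EqHadamard}
|\det(w_1,\ldots,w_{d^2})|_v\leq C_v\prod_i\Vert w_i\Vert_{o_v},\qquad w_i\in M_d(\K_v).
\end{equation}

\subsection{Linear groups}

The first lemma is classical; see \cite[Chapters 3 and 10]{We}.

\begin{lemma}[Mal'cev and Platonov]\label{LemMP}
Every virtually solvable subgroup of $GL_d(\C)$ has a triangularizable subgroup of index at most $J(d)$, where $J(d)\in\N$ depends only on $d$.
\end{lemma}

For a finite set $F\subset SL_d(\K)$, let
\[
\widehat h(F):=\lim_{j\to\infty}\frac1j\sum_vn_v\log\max_{g\in F^j}\Vert g\Vert_{o_v}.
\]
The limit does not depend on the frame, and $\widehat h(F)\leq\sum_{g\in F}h_o(g)$ for every $o$.

\begin{lemma}[Breuillard's height gap theorem \cite{B}]\label{LemGap}
There is $\varepsilon(d)>0$ such that $\widehat h(F)\geq\varepsilon(d)$ for every number field $\K$ and every finite $F\subset SL_d(\K)$ generating a group that is not virtually solvable.
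\end{lemma}

\section{Previous results and comparison}\label{SecPrevious}

Reconstruction in cyclic groups was studied by Gr\"unbaum and Moore \cite{GM} and by Radcliffe and Scott \cite{RS}, and Pebody \cite{Pe} solved the problem for finite abelian groups. We include a short proof of the version that we need. It uses their Galois argument and the Helly property of abelian groups from \cite{DS}.

Let $f=(f_i)_{i\in I}$ be a family of $\{0,1\}$-valued functions on a group $H$, all supported in one finite set. Its \emph{correlations of order $k$} are the numbers
\[
\sum_{h\in H}f_{i_1}(hh_1)\cdots f_{i_k}(hh_k),\qquad i_l\in I,\ h_l\in H.
\]
They include the correlations of lower order, since factors may be repeated.

\begin{lemma}\label{LemAbelian}
Assume that $H$ has a subgroup $A\cong\Z^s\times A_0$ of index $J$, where $A_0$ is a finite abelian group with $r$ generators. If two such families $f,f'$ have the same correlations of order $9J(r+2)$, then there is $h_0\in H$ with $f_i'=f_i(h_0\,\cdot)$ for every $i$.
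\end{lemma}

\begin{proof}
We may assume that $f\neq0$. Suppose first that $H=A$, written additively, and let $Z$ be a finite set containing all the supports. Choose a homomorphism from $\Z^s$ to a finite cyclic group such that the induced map on $A$ is injective on $Z+Z-Z$. The images of $f$ and $f'$ have equal correlations, and a translation between the images lifts to a translation by an element of $Z-Z$. So we may assume that $A$ is finite, with $r+1$ generators.

Let $\Lambda$ be the set of characters $\xi$ with $\widehat f_i(\xi)\neq0$ for some $i$. The correlations of order two show that $\widehat{f_i'}=\omega\widehat f_i$ for all $i$, with $|\omega|=1$. The higher ones give
\begin{equation}\label{EqPhase}
\omega(\xi_1)\cdots\omega(\xi_l)=1\quad\text{if }\xi_1,\ldots,\xi_l\in\Lambda,\quad\xi_1+\dots+\xi_l=0,\quad l\leq9(r+2).
\end{equation}
The $f_i$ are rational, so by Galois conjugation $\Lambda$ contains, with each $\xi$, every generator of $\langle\xi\rangle$. Every residue modulo an integer is a sum of two or three units. Hence, if $\Xi$ is generated by $r+2$ elements of $\Lambda$, each element of $\Xi$ is a sum of at most $3(r+2)$ elements of $\Lambda\cap\Xi$. By \eqref{EqPhase}, the restriction of $\omega$ to $\Lambda\cap\Xi$ extends to a character of $\Xi$. Thus any $r+2$ of the equations $\xi(a)=\omega(\xi)$, $\xi\in\Lambda$, have a common solution $a\in A$.

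For each prime $p$, choose $r+1$ elements of $\Lambda$ whose $p$-components generate the $p$-component of $\langle\Lambda\rangle$, and let $a^{(p)}$ solve their equations. Comparing with a solution of these equations and one more, we see that $\xi(a^{(p)})$ and $\omega(\xi)$ have the same $p$-component for every $\xi\in\Lambda$. The sum of the $p$-components of the $a^{(p)}$ therefore solves all the equations, and $f'$ is a translate of $f$.

In general, write $H=g_1A\cup\dots\cup g_JA$ with $g_1=1$. Let $\Theta(f)$ be the vector of all sums $\sum_{a\in A}\prod_lf_{i_l}(ah_l)$ with $9(r+2)$ factors and $h_l\in H$. If $p$ is a monomial of degree between $1$ and $J$, then $\sum_jp\bigl(\Theta(f(g_j\,\cdot))\bigr)$ is a sum of correlations of $f$ of order $9J(r+2)$. These power sums determine the multiset of the $J$ vectors $\Theta(f(g_j\,\cdot))$. Hence $\Theta(f')=\Theta(f(g_j\,\cdot))$ for some $j$. We conclude by applying the abelian case to the functions $a\mapsto f_i'(ah)$ and $a\mapsto f_i(g_jah)$, where $h$ runs through representatives of $A\backslash H$.
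\end{proof}

The dependence on $r$ comes from the standard parity examples in $\{-1,1\}^r$. They can be realised by convex bodies.

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
Let $\mathcal E$ be an ellipsoid with distinct semi-axes and symmetry group $\Sigma=\{-1,1\}^n$. Put $\chi_i(\sigma):=\sigma_i$ for $1\leq i\leq n$ and $\chi_0:=\chi_1\cdots\chi_n$. Choose small relatively open caps $W_0,\ldots,W_n$ of $\mathcal E$ such that the sets $\sigma W_i$ have pairwise disjoint closures. For $\tau\in\{-1,1\}^{n+1}$, let $K_\tau$ be the convex body obtained by removing all caps $\sigma W_i$ with $\chi_i(\sigma)=\tau_i$.

An isometry between two of these bodies respects the curved parts of their boundaries, so it belongs to $\Sigma$. There are thus exactly two congruence classes, distinguished by $\tau_0\cdots\tau_n$. For fixed $x_1,\ldots,x_n$, the product $\prod_j\one_{K_\tau}(x_j)$ depends on at most $n$ coordinates of $\tau$. Its average is therefore the same over both classes, and the theorem follows.
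\end{proof}

\section{Approximate symmetries}\label{SecSym}

In this section we prove Theorem~\ref{ThmSym}. Fix $d\geq2$ and put $q:=2d^3J(d)$. A family of $d\times d$ matrices is in \emph{general position} if any $d^2$ or fewer of its members are linearly independent.

For a $q$-tuple $F=(u_1,\ldots,u_q)$ in $GL_d(\K)$ with $u_1=1$, let
\[
e(F):=\inf_o\max_ih_o(u_i).
\]
Suppose that $F$ is in general position and that the $\det u_i$ are $d$-th powers in $\K$, so that we may rescale the $u_i$ to have determinant $1$. A coset of a triangularizable group lies in a proper subspace of $M_d$, so it contains fewer than $d^2$ of them. Lemmas~\ref{LemMP} and~\ref{LemGap} then give
\begin{equation}\label{EqGap}
e(F)\geq\varepsilon(d)/q.
\end{equation}

\subsection{Heights of products}

The first lemma shows that a factor in general position prevents cancellation.

\begin{lemma}\label{LemNoCancel}
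Let $u_1,\ldots,u_q\in GL_d(\K)$ be in general position, with $h_o(u_i)\leq\tau$ for all $i$.
\begin{enumerate}
\item[(i)] For all $a,x\in GL_d(\K)$,
\[
\max_ih_o(au_ix)\geq h_o(x)+\tfrac12h_o(a)-C(\tau+1).
\]
\item[(ii)] If $u\in GL_d(\K)$ and $u_1,\ldots,u_{d^2}$ all have height at most $\tau$ in a second frame $o'$, then $h_o(u)\leq C(\tau+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set $I$ of $d^2$ indices, put
\[
\kappa_{v,I}:=\frac{C_v\prod_{i\in I}\Vert u_i\Vert_{o_v}}{|\det(u_i)_{i\in I}|_v}\geq1.
\]
The product formula gives $\sum_vn_v\log\kappa_{v,I}\leq C(\tau+1)$. By Cramer's rule and \eqref{EqHadamard}, the coefficients of a matrix $w=\sum_{i\in I}c_iu_i$ satisfy
\begin{equation}\label{EqCramer}
|c_i|_v\Vert u_i\Vert_{o_v}\leq\kappa_{v,I}\Vert w\Vert_{o_v}.
\end{equation}

(i) At each place there is a matrix $w$ of rank one with $\Vert awx\Vert=\Vert a\Vert\Vert w\Vert\Vert x\Vert$. By \eqref{EqCramer}, every set of $d^2$ indices contains an index $i$ with
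\[
\lambda_v(au_ix)\geq\lambda_v(a)+\lambda_v(x)-\sum_I\log(C_v\kappa_{v,I}).
\]
So fewer than $d^2$ indices violate this inequality. For those, \eqref{EqLambda} gives $\lambda_v(au_ix)\geq\lambda_v(x)-(d-1)(\lambda_v(a)+\lambda_v(u_i))$. We average over $i$, use $d^3/q\leq1/2$, and sum over $v$.

(ii) Apply \eqref{EqCramer} to $w=u$ in the frame $o'$, with $I=\{1,\ldots,d^2\}$ and the corresponding constants $\kappa'_{v,I}$. This gives
\[
\Vert u\Vert_{o_v}\leq C_v\kappa'_{v,I}\Vert u\Vert_{o'_v}\max_{i\in I}\frac{\Vert u_i\Vert_{o_v}}{\Vert u_i\Vert_{o'_v}}.
\]
The logarithm of the maximum is at most $\sum_{i\in I}\lambda_v(u_i)$, computed in the frame $o$. Taking logarithms and summing over $v$ proves the claim.
\end{proof}

The second lemma produces elements of large height.

\begin{lemma}\label{LemGrowth}
Let $F_1,\ldots,F_N$ be $q$-tuples with first entry $1$ and $e(F_l)\geq\tau$. For every frame $o$ there is $a\in F_1\cdots F_N$ with $h_o(a)\geq c\sqrt N\tau$.
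\end{lemma}

\begin{proof}
Put $e_v(F):=\inf_z\max_id_v(z,u_iz)$. By \eqref{EqLambda}, $e(F)\leq\sum_vn_ve_v(F)$. Let $a=f_1\cdots f_N$, where the $f_l$ are independent uniformly chosen entries of the $F_l$. Fix $v$ and $t>\E\,d_v(o_v,ao_v)$, and define
\[
\Phi_l(z):=\E\sqrt{t^2+d_v(z,f_{l+1}\cdots f_No_v)^2},\qquad\phi_l:=\inf\Phi_l.
\]
If $F_l=(u_i)_i$, then $\Phi_{l-1}(z)=\frac1q\sum_i\Phi_l(u_i^{-1}z)$. Hence $t=\phi_N\leq\dots\leq\phi_0<2t$.

We need a convexity estimate. In \eqref{EqCAT}, write $r=d_v(z,y)$, $r'=d_v(z',y)$, $D=d_v(z,z')$, $s=\sqrt{t^2+r^2}$ and $s'=\sqrt{t^2+r'^2}$. Since $|s-s'|\leq D(r+r')/(s+s')$ and $(s+s')^2\geq(r+r')^2+4t^2$, we obtain
\[
\sqrt{t^2+d_v(w,y)^2}\leq\sqrt{\frac{(s+s')^2}4-\frac{D^2-(s-s')^2}4}\leq\frac{s+s'}2-\frac{t^2D^2}{(s+s')^3}.
\]
Take $z$ with $\Phi_{l-1}(z)<2t$, and $z'=u_i^{-1}z$ with $i\geq2$. Then $\Phi_l(z)+\Phi_l(z')\leq2qt$. The last display and Jensen's inequality give
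\[
\frac{d_v(z,u_iz)^2}{4q^3t}\leq\Phi_l(z)+\Phi_l(z')-2\phi_l\leq q\bigl(\Phi_{l-1}(z)-\phi_l\bigr).
\]
Thus $e_v(F_l)^2\leq4q^4t(\phi_{l-1}-\phi_l)$, and $\sum_le_v(F_l)^2\leq4q^4t^2$. By Cauchy--Schwarz,
\[
\sum_le_v(F_l)\leq2q^2\sqrt N\,\E\,d_v(o_v,ao_v).
\]
Summing over $v$ yields $N\tau\leq C\sqrt N\,\E h_o(a)$.
\end{proof}

\subsection{Approximate symmetries in general position}

\begin{proposition}\label{PropGeneral}
Let $S$ be a finite non-empty subset of a group, let $0<\alpha\leq1/2$, and let $A$ be a finite set on which $\varphi\geq\alpha$. If $\rho:\langle A\rangle\to GL_d(\C)$ is a homomorphism and $(\rho(b))_{b\in A}$ is in general position, then $|A|\leq\alpha^{-C}$.
\end{proposition}

\begin{proof}
Consider the $\Q$-algebra generated by the entries of the $\rho(b)^{\pm1}$ and the inverses of finitely many minors that witness general position. By the Nullstellensatz it maps to a number field. So we may assume that $\rho$ takes values in $GL_d(\K)$ and that all determinants are $d$-th powers. We choose a representative $x_0$ of each right coset of $\langle A\rangle$ and put $\rho(gx_0):=\rho(g)$. Then $\rho(gx)=\rho(g)\rho(x)$ for $g\in\langle A\rangle$ and all $x$. We omit $\rho$ when writing heights.

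Write $b\sim y$ if $b\in A$, $y\in S$ and $b^{-1}y\in S$. This bipartite graph has density at least $\alpha$. Put $\eta:=\alpha/3$, and repeatedly delete vertices $b$ of degree less than $\eta|S|$ and vertices $y$ of degree less than $\eta|A|$. Some edges survive, and hence so does a proportion at least $\eta$ of $A$. Renaming this part $A$, we obtain $S_0\subset S$ such that each $b\in A$ has at least $\eta|S|$ neighbours in $S_0$, and each $y\in S_0$ has at least $\eta|A|$ neighbours in $A$.

Let $N$ be a bounded integer to be chosen at the end; the constants $c,C$ below do not depend on it. Put
\[
\theta_0:=\eta/2,\qquad\theta_l:=\tfrac12(\eta\theta_{l-1})^q,\qquad\theta:=\theta_N/2.
\]
It suffices to derive a contradiction from $|A|\geq8q^2\theta^{-2}\eta^{-2}$.

\medskip
\emph{Step 1: many elements of small height.} To a tuple $(b_1,\ldots,b_q)\in A^q$ with distinct entries we associate $F=(b_ib_1^{-1})_i$, which is in general position. Let $\tau$ be the least number such that those tuples with $e(F)\leq\tau$ form a proportion at least $\theta$ of $A^q$. By \eqref{EqGap}, $\tau\geq c$. There are $b_1,\ldots,b_{q-1}$ for which the set $B$ of last entries giving such a tuple has $|B|\geq\theta|A|$. Each of these tuples has a frame in which the heights are at most $2\tau$. Fix one such frame $o$ and put $b_*:=b_1$. By Lemma~\ref{LemNoCancel}(ii),
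\begin{equation}\label{EqSmall}
h_o(bb_*^{-1})\leq C\tau\qquad\text{for all }b\in B.
\end{equation}
The set $Y_0$ of points of $S_0$ with at least $\eta|B|/2$ neighbours in $B$ satisfies $\mu(Y_0)\geq\theta_0$.

\medskip
\emph{Step 2: one element of large height.} Suppose that $Y_{l-1}\subset S_0$ and $\mu(Y_{l-1})\geq\theta_{l-1}$, where $l\leq N$. For a uniform tuple in $A^q$, Jensen's inequality gives
\[
\E\,\mu\Bigl(S\cap\bigcap_ib_i^{-1}Y_{l-1}\Bigr)\geq(\eta\theta_{l-1})^q=2\theta_l.
\]
The tuples with a repeated entry or with $e(F)<\tau$ have probability at most $2\theta\leq\theta_l$. So there is a tuple with distinct entries whose associated $F_l$ has $e(F_l)\geq\tau$, and for which $Y_l:=b_1\bigcap_ib_i^{-1}Y_{l-1}$ has $\mu(Y_l)\geq\theta_l$. Note that $Y_l\subset F_lY_l\subset Y_{l-1}$. Lemma~\ref{LemGrowth} now gives $a\in\langle A\rangle$ with
\[
Y_N\cup aY_N\subset Y_0,\qquad h_o(a)\geq c\sqrt N\tau.
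\]
By \eqref{EqLambda}, a bound of the same form holds for $h_o(a^{-1})$.

\medskip
\emph{Step 3: the contradiction.} There are at least $\theta|S|(\eta|B|/2)^2$ triples $(y,b,b')\in Y_N\times B\times B$ with $b\sim y$ and $b'\sim ay$. Each gives two points $x=b^{-1}y$ and $x'=b'^{-1}ay$ of $S$. Exchanging the roles of $(x,b)$ and $(x',b')$ and replacing $a$ by $a^{-1}$ if necessary, we may assume that at least half of the triples satisfy
\begin{equation}\label{EqDown}
h_o(b_*x')\leq h_o(b_*x).
\end{equation}
A triple is determined by $(x,b',b)$. Hence, for some $x$ and $b'$, inequality \eqref{EqDown} holds for at least $\theta\eta^2|B|/8\geq q$ values of $b$. However,
\[
b_*x'=(b'b_*^{-1})^{-1}\,a\,(bb_*^{-1})\,(b_*x).
\]
By \eqref{EqSmall} and Lemma~\ref{LemNoCancel}(i), one of these values of $b$ satisfies
\[
h_o(b_*x')\geq h_o(b_*x)+c\sqrt N\tau-C\tau.
\]
This contradicts \eqref{EqDown} once $N>(C/c)^2$.
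\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSym}]
The set $\{\varphi\geq\alpha/2\}$ has measure at least $\alpha/2$. After conditioning on it and renaming $\alpha/2$ as $\alpha$, we may assume that $\varphi\geq\alpha$ on the support of $\nu$.

Let $\delta:=\alpha^{C_1}$, with $C_1$ a large bounded constant. Start with $W=M_d(\C)$. Whenever a proper linear subspace of $W$ has measure greater than $\delta$, replace $W$ by it and condition $\nu$ on it. After at most $d^2$ steps, every proper subspace of $W$ has measure at most $\delta$, and we have kept a proportion at least $\delta^{d^2}$ of the mass.

Let $\mathcal A$ be the algebra generated by $W^*W$. It is unital and closed under adjoints. If it is commutative, the support of $\nu$ lies in a coset of an abelian group, and we are done.

Otherwise there is a surjective algebra homomorphism $\rho:\mathcal A\to M_{d'}(\C)$ with $2\leq d'\leq d$. Let $N:=d^2$ and $w:=b_1^*b_2\cdots b_{2N-1}^*b_{2N}$, where the $b_i$ are independent with law $\nu$. The possible values of $w$ span $\mathcal A$. A non-zero linear functional of $w$ is therefore a non-zero form on $W^{2N}$, linear or conjugate-linear in each variable. Exposing the variables one at a time, we see that it vanishes with probability at most $2N\delta$.

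Let $T$ be convolution by $\nu$ on $\ell^2(U(d))$, and let $\xi:=\one_S/\sqrt{|S|}$. Then
\[
\E\varphi(w)=\langle(T^*T)^N\xi,\xi\rangle\geq\Vert T\xi\Vert^{2N}\geq\alpha^{2N}.
\]
So $\varphi(w)\geq\alpha':=\alpha^{2N}/2$ with probability at least $\alpha'$. As long as $2N\delta(j+1)^{d^2}<\alpha'$, we can select, one after another, $j$ values of $w$ with $\varphi\geq\alpha'$ whose images under $\rho$ are in general position. For large $C_1$, this contradicts Proposition~\ref{PropGeneral}.
\end{proof}

\section{Patterns with few repeats}\label{SecPatterns}

We first confine the repeats of a bounded pattern to a hypersurface, and then iterate until they generate an almost abelian group.

\subsection{Semisimple groups}

Let $\mathfrak s\neq0$ be a compact semisimple Lie algebra of dimension $d$, and let $G:=\Aut(\mathfrak s)^\circ\subset O(d)\subset U(d)$.

\begin{proposition}\label{PropHyper}
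For every finite non-empty $S\subset G$ there are a pattern $P$ of bounded size and a real polynomial of bounded degree in the matrix entries which vanishes on $R(P)$ but not identically on $G$.
\end{proposition}

A random pattern with $k$ points has $\sum_g\varphi(g)^k$ repeats on average. This sum can be unbounded, because parts of $S$ may be nearly invariant under large abelian sets. We begin by describing these parts.

An \emph{axis} is an orthogonal projection $V\neq0,1$ of $\C^d$. We write $V^g:=gVg^{-1}$. In this section $q:=2^d$, so that among any $q$ distinct axes there are two that do not commute. Let $\kappa>2$ be a bounded constant, to be fixed in Lemma~\ref{LemOverlap}. For integers $j\geq1$ we make three definitions.
\begin{itemize}
\item A \emph{$(V,j)$-measure} is a finitely supported probability measure $\nu$ on $G$ such that, for independent $b,b'\sim\nu$, the axis $V$ is a polynomial in $b^{-1}b'$ with probability at least $1-2^{-\kappa j}$.
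\item A \emph{$(V,j)$-piece} is a set $X\subset G$ for which there is a $(V,j)$-measure $\nu$ with $\nu\{b:bx\in S\}\geq2^{-j}$ for every $x\in X$.
\item A \emph{$(V,j)$-set} is a union of pieces consisting of at most $2^i$ $(V,i)$-pieces for each $i\geq j$.
\end{itemize}
If $Z$ is a $(V,j)$-set, then $gZ$ is a $(V^g,j)$-set. The atoms of a $(V,j)$-measure have mass at most $2^{-\kappa j/2}$, so all $(V,j)$-pieces are empty when $j$ is large in terms of $|S|$.

\begin{lemma}\label{LemOverlap}
The constant $\kappa$ can be chosen so that the following holds. If $V$ and $V'$ do not commute, $Z$ is a $(V,j)$-set and $Z'$ is a $(V',j)$-set, then $\mu(Z\cap Z')\leq2^{-4qj}$.
\end{lemma}

\begin{proof}
We use downward induction on $j$; for large $j$ the sets are empty. Put $\ell:=q+2$. Let $X$ be a $(V,i)$-piece with measure $\nu$, where $i\geq j$.

Let $X'$ be a $(V',i')$-piece with measure $\nu'$, where $i\leq i'\leq\ell i$. We claim that
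\begin{equation}\label{EqNear}
\mu(X\cap X')\leq2^{-(4q+\ell+5)i}.
\end{equation}
Otherwise, for independent $b\sim\nu$ and $b'\sim\nu'$,
\[
\E\varphi(bb'^{-1})\geq2^{-i-i'}\mu(X\cap X')\geq\alpha:=2^{-(4q+2\ell+6)i}.
\]
By Theorem~\ref{ThmSym}, $bb'^{-1}$ lies in a fixed coset of an abelian group with probability at least $\alpha^{C_0}$. Let $b_1,b_1'$ be independent copies of $b,b'$. By two applications of Cauchy--Schwarz, the elements $bb'^{-1}$, $b_1b'^{-1}$ and $bb_1'^{-1}$ all lie in this coset with probability at least $\alpha^{4C_0}$. On this event $b^{-1}b_1$ commutes with $b_1'^{-1}b'$. Since $V$ and $V'$ do not commute, the event has probability at most $2^{1-\kappa i}$. For large $\kappa$ this is a contradiction.

Next, let $Z''$ be a $(V',\ell i)$-set and put $Y:=X\cap Z''$. For independent $b_1,\ldots,b_q\sim\nu$, Jensen's inequality gives
\[
\E\,\mu(S\cap b_1Y\cap\dots\cap b_qY)\geq\bigl(2^{-i}\mu(Y)\bigr)^q.
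\]
If two of the axes $(V')^{b_l}$ coincide, some $b_l^{-1}b_{l'}$ with $l\neq l'$ commutes with $V'$, and $V$ is not a polynomial in it. This has probability at most $q^22^{-\kappa i}$. Otherwise two of these axes do not commute, and the induction hypothesis applies to the corresponding translates of $Z''$. Hence $(2^{-i}\mu(Y))^q\leq q^22^{-\kappa i}+2^{-4q\ell i}$. For large $\kappa$ this gives
\begin{equation}\label{EqFar}
\mu(X\cap Z'')\leq2^{-(4q+4)i}.
\end{equation}

We sum \eqref{EqNear} and \eqref{EqFar} over the pieces of $Z$, and do the same with $Z$ and $Z'$ exchanged. This yields
\[
\mu(Z\cap Z')\leq2\sum_{i\geq j}2^i\Bigl(2^{\ell i+1}2^{-(4q+\ell+5)i}+2^{-(4q+4)i}\Bigr)\leq2^{-4qj}.\qedhere
\]
\end{proof}

For each $V$ and $j$, choose a maximal family of disjoint $(V,j)$-pieces $X\subset S$ with $\mu(X)\geq2^{-j}$, and let $S_{V,j}$ be its union. Put
\[
S_V:=\bigcup_{j\geq1}S_{V,j},\qquad\beta(V):=\mu(S_V).
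\]
Then $\bigcup_{i\geq j}S_{V,i}$ is a $(V,j)$-set, and
\begin{equation}\label{EqScale}
S_{V,j}\neq\emptyset\quad\Longrightarrow\quad2^{-j}\leq\beta(V).
\end{equation}

\begin{lemma}\label{LemFewAxes}
We have $\sum_V\beta(V)^2\leq8q$.
\end{lemma}

\begin{proof}
Fix $l\geq0$, and suppose that $N\geq q2^{l+2}$ axes satisfy $2^{-l-1}<\beta(V)\leq2^{-l}$. Let $N(x)$ be the number of them with $x\in S_V$. By \eqref{EqScale} and Lemma~\ref{LemOverlap}, the intersection of any $q$ of these sets has measure at most $2^{-4q\max(l,1)}$. By convexity,
\[
\frac{(N2^{-l-2})^q}{q!}\leq\int_S\binom{N(x)}q\,d\mu(x)\leq\frac{N^q}{q!}\,2^{-4q\max(l,1)},
\]
which is false. So there are fewer than $q2^{l+2}$ such axes, and we sum over $l$.
\end{proof}

Call a point $x\in S\cap g^{-1}S$ \emph{good for $(g,V)$} if there is $j$ with $x\in S_{V,j}$ and $gx\in S_{V^g,j}$, and \emph{bad} otherwise. For each $g\in G$, choose an axis $V_g$ that minimises the measure of the set of bad points, and let $\psi(g)\leq\varphi(g)$ be this minimum.

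\begin{lemma}\label{LemBad}
There is a bounded integer $k\geq3$ such that $\sum_g\psi(g)^k\leq C$.
\end{lemma}

\begin{proof}
It suffices to show that $A:=\{\psi\geq\alpha\}$ has at most $\alpha^{-C}$ elements for $0<\alpha\leq1/2$. Assume that $A\neq\emptyset$. By Theorem~\ref{ThmSym}, there are $B\subset A$ with $|B|\geq\alpha^{C_0}|A|$, an element $b_0\in B$, and an orthonormal basis in which every $b_0^{-1}b$, $b\in B$, is diagonal.

Choose $j$ with $\alpha/16<2^{-j}\leq\alpha/8$, and put $\delta:=2^{-\kappa j}/d^2$. Regard the ratios of two diagonal entries of $b_0^{-1}b$ as functions on $B$. If a non-constant ratio takes some value on a proportion at least $\delta$ of $B$, pass to that subset. After at most $d^2$ steps, every ratio is constant or takes each value on a proportion less than $\delta$. We will show that now $|B|=1$, which gives $|A|\leq\alpha^{-C_0}\delta^{-d^2}$.

Suppose that $|B|\geq2$. Since $G$ has trivial centre, not all ratios are constant. Let $V$ be the projection onto those coordinates whose ratio with the first one is constant. The uniform measure $\nu$ on $B$ is then a $(V,j)$-measure. Moreover, $V^b=V^{b_0}$ for all $b\in B$, and the uniform measure on $B^{-1}$ is a $(V^{b_0},j)$-measure.

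By maximality, the points $x\in S\setminus S_{V,j}$ with $\nu\{b:bx\in S\}\geq2^{-j}$ form a set of measure less than $2^{-j}$. Therefore, for $b\sim\nu$,
\[
\E\,\mu\{x\in S\setminus S_{V,j}:bx\in S\}\leq2^{1-j}.
\]
In the same way, $\E\,\mu\{y\in S\setminus S_{V^{b_0},j}:b^{-1}y\in S\}\leq2^{1-j}$. Thus $\E\psi(b)\leq2^{2-j}<\alpha$, which contradicts $B\subset A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropHyper}]
Let $\mathcal D$ be the set of axes with $\beta(V)\geq4^{-k}/(32q)$. By Lemma~\ref{LemFewAxes}, it has bounded size and
\begin{equation}\label{EqRare}
4^k\sum_{V\notin\mathcal D}\beta(V)^k\leq\frac14.
\end{equation}
For $V\in\mathcal D$, let $V'$ maximise $\beta$ among the axes that do not commute with $V$, and put $\gamma_V:=\beta(V')$. If $\gamma_V>0$, let $j_V$ be the least $j\geq1$ with $2^{-j}\leq\gamma_V$, and define
\[
X_V:=S_{V'}\setminus\bigcup_{j\geq j_V}S_{V,j}.
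\]
By \eqref{EqScale} and Lemma~\ref{LemOverlap}, $\mu(X_V)\geq\gamma_V/2$.

Suppose that $V^g$ does not commute with $V$. The points that are good for $(g,V)$ are mapped by $g$ into $S_{V^g}$, so they have measure at most $\gamma_V$. Applying \eqref{EqScale} to $V^g$ shows that none of them lies in $X_V$.

Let $P$ consist of $2k$ uniform points $x_1,\ldots,x_{2k}$ of $S$, together with $k$ uniform points of each $X_V$, all independent. We consider three kinds of repeats $g\in R(P)$.
\begin{enumerate}
\item[(a)] At least $k$ of the $x_i$ are bad for $(g,V_g)$. The expected number of such repeats is at most $4^k\sum_g\psi(g)^k$.
\item[(b)] At least $k$ of the $x_i$ are good, and $V_g\notin\mathcal D$. These $k$ points lie in $S_{V_g}$. By \eqref{EqRare}, the probability that such a repeat exists is at most $1/4$.
\item[(c)] At least $k$ of the $x_i$ are good, $V:=V_g\in\mathcal D$, and $V^g$ does not commute with $V$. Then $\gamma_V>0$, and the $k$ points chosen in $X_V$ are all bad. For a given $g$, this has probability at most
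\[
4^k\gamma_V^k\Bigl(\frac{2\psi(g)}{\gamma_V}\Bigr)^k=8^k\psi(g)^k.
\]
\end{enumerate}
By Lemma~\ref{LemBad} and Markov's inequality, some realisation of $P$ has no repeat of kind (b) and only a bounded set $R_0$ of repeats of kinds (a) and (c). With Hilbert--Schmidt norms, the polynomial
\[
g\longmapsto\prod_{g_0\in R_0}\Vert g-g_0\Vert^2\prod_{V\in\mathcal D}\Vert gVg^TV-VgVg^T\Vert^2
\]
vanishes on $R(P)$.

Since $G$ is a connected analytic manifold, it remains to check that no factor vanishes identically. Suppose that $V\in\mathcal D$ commutes with all its conjugates. Then these commute pairwise, so there are finitely many of them, and $V$ commutes with $G$ by connectedness. The range and the kernel of $V$ are thus non-zero ideals of $\mathfrak s\otimes\C$. Every element of $G$ lies in a maximal torus, so it has the eigenvalue $1$ on both. Hence $V$ is not a polynomial in any element of $G$, which contradicts $\beta(V)>0$.
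\end{proof}

\subsection{Groups of isometries}

Bodies with continuous symmetries will lead us to quotient groups. Let $M\subset E(n)$ be a compact connected subgroup, possibly trivial, and let $\mathcal N(M)$ be its normaliser in $E(n)$.

\begin{proposition}\label{PropPin}
Every finite non-empty $S\subset\mathcal N(M)/M$ contains a pattern $P$ such that $\langle R(P)\rangle$ has a subgroup $\Z^s\times A_0$ of finite index, with $A_0$ finite abelian. The size of $P$, the index and the number of generators of $A_0$ are bounded in terms of $n$ only.
\end{proposition}

\begin{proof}
The group $\mathcal N(M)/M$ acts by isometries on the non-empty affine space of fixed points of $M$. Take a point $z$ of this space, and a pattern $P$ with at most $n+1$ elements such that $Pz$ and $Sz$ have the same smallest enclosing ball. By the uniqueness of this ball, $R(P)$ fixes its centre, which we take as the origin. So $R(P)$ lies in the compact Lie group $G_0:=(\mathcal N(M)\cap O(n))/M$.

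The group $\mathcal N(M)\cap O(n)$ is the stabiliser in $O(n)$ of the Lie algebra of $M$. It is defined by quadratic equations, so it has a bounded number of components \cite{Mi}. There are finitely many compact connected Lie groups of each dimension. Inducing a faithful representation of $G_0^\circ$, we can therefore embed $G_0$ in $O(n')$ with $n'$ bounded.

Let $H_P\subset G_0$ be the closure of $\langle R(P)\rangle$, with Lie algebra $\mathfrak h$. Suppose that $\mathfrak s:=[\mathfrak h,\mathfrak h]\neq0$. We will find a pattern $P''\supset P$ with $|P''|\leq C|P|$ and $\dim H_{P''}<\dim H_P$.

Let $\pi:H_P\to\Aut(\mathfrak s)$ be the adjoint action, so that $\pi(H_P^\circ)=G:=\Aut(\mathfrak s)^\circ$. Apply Proposition~\ref{PropHyper} to $\pi(R(P))\cap G$, lift the resulting pattern to $Q\subset R(P)$, and put $P':=P\cup QP$. Compact linear groups are real algebraic, and there are finitely many possibilities for $\mathfrak s$. So there is a polynomial of bounded degree that vanishes on $\Aut(\mathfrak s)\setminus G$ and nowhere on $G$. Let $p$ be its product with the polynomial from Proposition~\ref{PropHyper}. By \eqref{EqRefine}, $p\circ\pi$ vanishes on $R(P')$. It does not vanish identically on $H_P^\circ$.

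Let $\mathcal P$ be the space of functions on $H_P$ that are polynomials of degree at most $\deg p$ in the entries of $\pi$, and let $\mathcal I$ consist of those vanishing on $R(P')$. Choose $Q'\subset R(P')$ with $|Q'|\leq\dim\mathcal P$ such that every function in $\mathcal P$ vanishing on $Q'$ belongs to $\mathcal I$. Put $P'':=P'\cup Q'P'$. If $g\in R(P'')$, then $gQ'\subset R(P')$, so the translation $f\mapsto f(g\,\cdot)$ preserves $\mathcal I$. The same then holds for all $g\in H_{P''}$. Evaluating at $1\in R(P')$, we find that $p\circ\pi$ vanishes on $H_{P''}$. Hence $\dim H_{P''}<\dim H_P$.

After a bounded number of steps, $H_P^\circ$ is abelian. By Lemma~\ref{LemMP}, the finitely generated group $\langle R(P)\rangle\subset O(n')$ has a triangularizable subgroup of bounded index. Being unitary, this subgroup is diagonalizable. It is thus finitely generated and abelian, and its torsion subgroup has at most $n'$ generators.
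\end{proof}

\section{Reconstruction theorems}\label{SecRec}

We now combine Proposition~\ref{PropPin} with Lemma~\ref{LemAbelian}.

\begin{proposition}\label{PropRec}
There is $k_0=k_0(n)$ with the following property. Let $G=\mathcal N(M)/M$ be as above, and let $(f_i)_{i\in I}$ and $(f_i')_{i\in I}$ be families of $\{0,1\}$-valued functions on $G$, where $0\in I$. Assume that $f_0=\one_S$ and $f_0'=\one_{S'}$ with $S,S'$ finite and non-empty, and that
\begin{equation}\label{EqCounts}
\sum_{g\in S}\prod_{l=1}^{k_0}f_{i_l}(gg_l)=\sum_{g\in S'}\prod_{l=1}^{k_0}f'_{i_l}(gg_l)\qquad\text{for all }i_l\in I,\ g_l\in G.
\end{equation}
Then there is $g_0\in G$ with $f_i'=f_i(g_0\,\cdot)$ for every $i$.
\end{proposition}

\begin{proof}
Either family may be translated on the left without affecting \eqref{EqCounts}. So we may assume that the pattern $P$ from Proposition~\ref{PropPin} contains $1$. Put
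\[
R:=R(P)\subset S,\qquad R':=\{g:gP\subset S'\}\subset S',\qquad H:=\langle R\rangle.
\]
We have $\one_R(g)=\prod_{p\in P}f_0(gp)$, and likewise for $R'$. If $k_0\geq2|P|$, then \eqref{EqCounts} gives $R'^{-1}R'=R^{-1}R$. After translating $f'$, we may assume that $1\in R'\subset H$.

Consider the functions $h\mapsto\one_R(h)f_i(hg)$ and $h\mapsto\one_{R'}(h)f_i'(hg)$ on $H$, indexed by $(i,g)\in I\times G$. By \eqref{EqCounts}, these two families have the same correlations of every order up to $k_0/(|P|+1)$. For a large bounded $k_0$, Lemma~\ref{LemAbelian} gives $h_0\in H$ with
\[
f_i'(g)=\one_R(h_0)f_i(h_0g)\qquad\text{for all }i\in I,\ g\in G.
\]
Taking $i=0$ and $g=1$ shows that $h_0\in R$.
\end{proof}

\subsection{Finite sets}

\begin{proof}[Proof of Theorem~\ref{ThmFinite}]
Let $X,X'$ be non-empty and have the same $k$-deck, with $k\geq n+1$. Their affine hulls have equal dimension, so we may assume that both are $\R^n$. Fix an affine basis $\Delta\subset X$. On $G=E(n)$, let $f_0$ be the indicator function of the finite set $S:=\{g:g\Delta\subset X\}$, and let $f_1(g):=\one_X(g0)$. Define $f_0',f_1'$ from $X'$ and the same $\Delta$.

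The two sides of \eqref{EqCounts} count the isometries that map one set $Z\supset\Delta$, with at most $(n+1)(k_0+1)$ points, into $X$ and into $X'$. Each count is the number of congruent copies of $Z$ multiplied by the order of the symmetry group of $Z$. So \eqref{EqCounts} holds if $k\geq(n+1)(k_0+1)$, and Proposition~\ref{PropRec} gives $X=g_0X'$.
\end{proof}

\subsection{Convex bodies}

For a convex body, the finite set $S$ will be obtained by requiring several points to lie on the boundary.

\begin{proof}[Proof of Theorem~\ref{ThmBodies}]
Assume that $D_m(K)\overset d=D_m(L)$. Each step below uses a bounded number of points, and $m$ is taken large enough for all of them. Fix a left-invariant Riemannian metric on $E(n)$, with volume $dg$.

\medskip
\emph{Step 1: the body in a random position.} As $r\to0$, we have $\mathbb P(\Vert X_1-X_2\Vert_2\leq r)\sim\vol(rB_2^n)/\vol(K)$. Hence $\vol(K)=\vol(L)$. If $\theta$ is continuous with compact support, then $\int\theta(g^{-1}X_1,\ldots,g^{-1}X_m)\,dg$ is a function of $D_m(K)$. Taking expectations, we obtain
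\begin{equation}\label{EqKinematic}
\int_{E(n)}\prod_{i=1}^m\one_K(gx_i)\,dg=\int_{E(n)}\prod_{i=1}^m\one_L(gx_i)\,dg
\end{equation}
for almost all $(x_1,\ldots,x_m)$, and then for all of them by continuity.

Fix a small simplex $\Delta$ with the origin in its interior. The set $\Omega:=\{g:g\Delta\subset K\}$ is compact and has positive measure. For $g\in\Omega$, let $p_g$ be the gauge function of $g^{-1}K$. Objects defined from $L$ in the same way will carry a prime. By \eqref{EqKinematic}, the image of $dg|_\Omega$ under
\[
g\longmapsto\bigl(p_g(x_1),\ldots,p_g(x_j)\bigr)
\]
is the same for $K$ and $L$ whenever $j\leq m-n-1$. For fixed $x\neq0$, the function $p_g$ is differentiable at $x$ for almost every $g$, and $\nabla p_g(x)$ is a limit of difference quotients at $n$ further points. So the equality of image measures persists if we also record boundedly many gradients.

\medskip
\emph{Step 2: a map of maximal rank.} Let $M$ be the identity component of the symmetry group of $K$, and put $e:=\dim M$ and $D:=\dim E(n)-e$. For $u\neq0$, the function $g\mapsto p_g(u)$ is Lipschitz near $\Omega$ and invariant under left multiplication by $M$. If $p_g$ is differentiable at $u$ and $\xi$ is a Killing field of $\R^n$, implicit differentiation gives
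\begin{equation}\label{EqDerivative}
\frac d{dt}\Big|_{t=0}p_{g\exp(t\xi)}(u)=p_g(u)\,\bigl\langle\nabla p_g(u),\xi\bigl(u/p_g(u)\bigr)\bigr\rangle.
\end{equation}
If this vanishes for almost every $u$, then $\xi$ is tangent to the boundary of $g^{-1}K$ almost everywhere. The distributional derivative of $\one_{g^{-1}K}$ along $\xi$ is then zero, so $\xi$ belongs to the Lie algebra of $g^{-1}Mg$.

Consequently, for each $g\in\Omega$, the functionals \eqref{EqDerivative} at $u_1,\ldots,u_D$ are independent for a set of tuples $(u_i)$ of positive measure. By Fubini's theorem we can fix $u_1,\ldots,u_D$ such that
\[
F(g):=\bigl(p_g(u_1),\ldots,p_g(u_D)\bigr)
\]
has rank $D$ on a subset of $\Omega$ of positive measure. By \eqref{EqDerivative} and the left invariance of the metric, the Jacobian $JF(g)$ is a fixed function of the values and gradients of $p_g$ at the $u_i$. Step 1 shows that $F'$ also has rank $D$ on a set of positive measure, so $\dim M'\leq e$. By symmetry, $\dim M'=e$.

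\medskip
\emph{Step 3: passing to a fibre.} For bounded Borel functions $\theta$, the coarea formula \cite[3.2.22]{F} reads
\[
\int_\Omega\theta\,JF\,dg=\int_{\R^D}\int_{\Omega\cap F^{-1}(y)}\theta\,d\mathcal H^e\,dy,
\]
where $\mathcal H^e$ is the Hausdorff measure. We apply it to functions of $F(g)$ and of $p_g(x_1),\ldots,p_g(x_j)$, with $j$ bounded. By Step 1, the left-hand side is the same for $K$ and $L$. Thus, for almost every $y$, the restrictions of $\mathcal H^e$ to the two fibres are finite and have the same image under the values of the gauge at $x_1,\ldots,x_j$. This holds simultaneously for all rational $x_i$, and hence for all $x_i$ by continuity.

Fix such a $y$ for which the fibres $S:=\Omega\cap F^{-1}(y)$ and $S'$ have positive measure. The set $S$ is a union of cosets $Mg$, whose measures are bounded below on the compact set $\Omega$. So it is a finite union, and the same holds for $S'$ and $M'$. Moreover,
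\[
S=\{g:g\Delta\subset K\text{ and }g(u_i/y_i)\in\partial K\text{ for }1\leq i\leq D\}.
\]
Hence, for $g\in S$ and fixed $h\in E(n)$, the number $\one_S(gh)$ is a fixed function of $n+1+D$ values of $p_g$. We conclude that
\begin{equation}\label{EqFibre}
\int_S\prod_l\one_S(gh_l)\prod_l\one_K(gx_l)\,d\mathcal H^e(g)=\int_{S'}\prod_l\one_{S'}(gh_l)\prod_l\one_L(gx_l)\,d\mathcal H^e(g)
\end{equation}
for all $h_l\in E(n)$ and $x_l\in\R^n$, with any prescribed bounded number of factors. This identity is unchanged if $(K,S)$ or $(L,S')$ is moved by an isometry. We may thus assume that $1\in S$.

\medskip
\emph{Step 4: dividing by the symmetries.} Put $r:=\dim E(n)+1$. We claim that, for almost every $(a_1,\ldots,a_r)\in M^r$ and for all $g\in E(n)$,
\begin{equation}\label{EqNormaliser}
ga_1,\ldots,ga_r\in S'\quad\Longrightarrow\quad gMg^{-1}=M'.
\end{equation}
This is trivial if $e=0$. Otherwise, if $gMg^{-1}\neq M'$, the set $\{a\in M:ga\in S'\}$ is a finite union of cosets of $M\cap g^{-1}M'g$, so it has dimension at most $e-1$. The tuples $(g,a_1,\ldots,a_r)$ violating \eqref{EqNormaliser} therefore form a semialgebraic set of dimension at most $\dim E(n)+r(e-1)<re$. Its projection to $M^r$ is a null set, which proves the claim. The same argument applies with $(S,M)$ in place of $(S',M')$.

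Fix $(a_i)$ for which both implications hold, and put
\[
S_1:=\{g\in S:ga_i\in S\text{ for all }i\},\qquad S_1':=\{g\in S':ga_i\in S'\text{ for all }i\}.
\]
Since $M\subset S_1$, identity \eqref{EqFibre} shows that $S_1'\neq\emptyset$. Move $L$ so that $1\in S_1'$. Then $M'=M$, and $S_1,S_1'$ are finite unions of cosets of $M$ in $\mathcal N(M)$. By left invariance, all these cosets have the same measure $\mathcal H^e(M)$.

The functions $\one_{S_1}$ and $g\mapsto\one_K(gx)$, for $x\in\R^n$, descend to $\mathcal N(M)/M$, and so do their counterparts for $L$. Since $\one_{S_1}$ is a product of $r+1$ right translates of $\one_S$, dividing \eqref{EqFibre} by $\mathcal H^e(M)$ gives \eqref{EqCounts} for these two families. By Proposition~\ref{PropRec}, there is $g_0\in\mathcal N(M)$ with $\one_L(x)=\one_K(g_0x)$ for every $x\in\R^n$. Hence $K$ and $L$ are congruent.
\end{proof}

\end{document}
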